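\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Online Learning of Quantum States\\ under Wasserstein Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning of quantum states, a learner predicts how an $n$-qubit state responds to $T$ adversarially chosen measurements. For a state that moves along a path of length $\cP\ge1$ in trace norm, Chen, Hazan, Li, Lu, Wang and Yang proved a dynamic regret bound of $O(\sqrt{T(n+\log T)\cP})$. That bound charges as much for flipping one qubit as for replacing the whole state.

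We prove that the minimax dynamic regret is $\Theta(\min\{T,\sqrt{T(n+\cW\log(2n\cP/\cW))}\})$, where $\cW$ is the length of the path in the quantum Wasserstein distance of order 1. One algorithm attains this rate without knowing $\cP$ or $\cW$. The rate is always $O(\sqrt{Tn(1+\cP)})$, and it is $O(\sqrt{T(n+\cP\log n)})$ when each change acts on a bounded number of unknown qubits. No deterministic unitarily covariant algorithm achieves the latter bound. We also give bounds for mistakes, for known dynamical models and for adaptive regret.
\end{abstract}

\section{Introduction}

A full description of an $n$-qubit state has exponential size, but predicting measurements on the state can be far easier than describing it. This is the starting point of shadow tomography~\cite{aaronson18} and of its online version, due to Aaronson, Chen, Hazan, Kale and Nayak~\cite{achkn}.

In round $t$ of the online problem, the learner announces a state $x_t$. It then sees a two-outcome measurement $0\preceq E_t\preceq\Id$ and a convex $L$-Lipschitz loss $\ell_t$, and pays $\ell_t(\Tr(E_tx_t))$. Against a fixed state the optimal regret is $\Theta(L\sqrt{Tn})$ for $T\ge n$~\cite{achkn,bl}. Recent work has refined this static bound. Gong, Li, Wang and Zhang~\cite{glwz} replace $n$ by the relative entropy of the comparator to the maximally mixed state. Bansal and Liu~\cite{bl} find the optimal regret for measurements of bounded Frobenius norm.

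States prepared on a device drift, so a fixed comparator may be a poor benchmark. Chen, Hazan, Li, Lu, Wang and Yang~\cite{chen} therefore let the comparator move. Their main theorem bounds the regret by $O(L\sqrt{T(n+\log T)\cP})$ for comparators of path length $\cP\ge1$ in trace norm. They also ask for lower bounds in terms of $n$.

Physical drift is usually caused by noise and control errors that act on a few qubits at a time. The trace norm does not see this structure: it places $|00\cdots0\rangle$ equally far from $|10\cdots0\rangle$ and from $|11\cdots1\rangle$. We show that a learner can exploit locality without knowing where, when or how the state changes, even when the state is highly entangled and the measurements act on all qubits.

\paragraph{Learning in changing environments.}
Dynamic regret goes back to Zinkevich~\cite{zinkevich}, and Zhang, Lu and Zhou~\cite{zlz} obtained the optimal Euclidean rate $\sqrt{T(1+\cP)}$. For other routes to optimal switching and dynamic regret, see~\cite{pasteris,wang}. On the probability simplex, the standard tool is weight sharing~\cite{hw,cgls}.

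The bound of~\cite{chen} is the best we know to have been stated for moving quantum states. However, its $\log T$ can be removed with existing tools. Combining a Schatten-norm regularizer as in~\cite{bl}, the dynamic analysis of mirror descent in~\cite[Section 14.1.1]{orabona} and the aggregation of~\cite{zlz} gives $O(L\sqrt{Tn(1+\cP)})$. We take this stronger bound as the one to beat. It still pays $n$ for each unit of movement.

\paragraph{Contributions.}
Let $\|\cdot\|_{W_1}$ be the quantum Wasserstein norm of De Palma, Marvian, Trevisan and Lloyd~\cite{dmtl}, which extends the Hamming distance to quantum states. For comparators $\varphi_1,\ldots,\varphi_T$, put
\begin{equation}\label{eq:lengths}
\cP=\sum_{t=1}^{T-1}\|\varphi_{t+1}-\varphi_t\|_1,\qquad
\cW=\sum_{t=1}^{T-1}\|\varphi_{t+1}-\varphi_t\|_{W_1},\qquad
\cQ=\cW\log\frac{2n\cP}{\cW},
\end{equation}
with $\cQ=0$ for a constant sequence. We always have $\cQ\le\min\{n\cP,\ \cW\log(4n)\}$. Table~\ref{tab:main} compares our results with those of~\cite{chen}.

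\begin{itemize}
\item \textbf{Dynamic regret:} One algorithm has regret $O(L\sqrt{T(n+\cQ)})$ against all comparator sequences at once (Theorem~\ref{thm:main}). For local drift, the cost of a unit of movement falls from $n+\log T$ to $\log n$. The new ingredient is the regularizer, which evaluates the von Neumann entropy after depolarizing the state for an exponentially distributed time.

\item \textbf{Adaptive regret:} A corresponding bound holds on every time interval, against comparators that move within the interval (Theorem~\ref{thm:adaptive}).

\item \textbf{Mistake bound:} A drifting state can be tracked to accuracy $\epsilon$ with $O((n+\cQ)/\epsilon^2)$ mistakes (Corollary~\ref{cor:mistake}).

\item \textbf{Lower bounds:} The dynamic regret bound, capped at $LT$, is optimal up to a universal constant for all $n,T,\cP,\cW$ (Theorem~\ref{thm:lower}). Unitarily covariant algorithms, which include Algorithm~1 of~\cite{chen} and the Schatten-norm method above, must pay $n$ even for a single-qubit flip (Theorem~\ref{thm:covariant}). So the gain cannot come from a sharper analysis of those algorithms.
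\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Setting & Bound from~\cite{chen} & This paper & Reference\\ \hline\hline
General drift & $\sqrt{T(n+\log T)\cP}$ & $\sqrt{T(n+\cQ)}$, optimal & Thms.~\ref{thm:main}, \ref{thm:lower}\\
$k$ unknown $l$-qubit changes & $\sqrt{T(n+\log T)k}$ & $\sqrt{T(n+kl\log(2n/l))}$ & Cor.~\ref{cor:local}\\
One known dynamical model & $\sqrt{T(n+\log T)\cP'}$ & $\sqrt{T(n+\cQ'+\cP'\log(16T/\cP'))}$ & Thm.~\ref{thm:models}\\
Interval $I$ of length $\tau$ & $\sqrt{\tau n\log T}$ if $\cQ_I=0$ & $\sqrt{\tau(n+\log T+\cQ_I)}$ & Thm.~\ref{thm:adaptive}\\ \hline
\end{tabular}
\caption{Regret bounds for $L=1$, up to constant factors. The second column assumes $\cP,\cP',k\ge1$. Primes denote deviation from the dynamical model, and $\cQ_I$ is $\cQ$ computed on $I$.}
\label{tab:main}
\end{table}

\section{Preliminaries}

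Let $d=2^n$ and let $C_n$ be the set of $d\times d$ density matrices. The losses $\ell_t\colon[0,1]\to\mathbb{R}$ are convex and $L$-Lipschitz, and the learner knows $n$, $T$ and $L>0$. Let $g_t\in[-L,L]$ be a subderivative of $\ell_t$ at $\Tr(E_tx_t)$, and set $\nabla_t=g_tE_t$. Write $X\bullet Y=\Tr(XY)$ for Hermitian $X,Y$. By convexity, the regret against $\varphi_1,\ldots,\varphi_T\in C_n$ satisfies
\begin{equation}\label{eq:linear}
\Reg:=\sum_{t=1}^T\big(\ell_t(\Tr(E_tx_t))-\ell_t(\Tr(E_t\varphi_t))\big)\le\sum_{t=1}^T\nabla_t\bullet(x_t-\varphi_t).
\end{equation}
Our upper bounds control the right-hand side for every sequence $(g_t,E_t)$, so the adversary may be adaptive.

For a traceless Hermitian $X$, the Wasserstein norm is~\cite[Definition 6]{dmtl}
\[
\|X\|_{W_1}=\frac12\min\Big\{\sum_{i=1}^n\|X_i\|_1\ :\ X=\sum_{i=1}^nX_i,\ \ X_i=X_i^\dagger,\ \ \Tr_iX_i=0\Big\},
\]
where $\Tr_i$ is the partial trace over qubit $i$. By \cite[Propositions 2 and 5]{dmtl}, for every set $A$ of qubits,
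\begin{equation}\label{eq:w1}
\tfrac12\|X\|_1\le\|X\|_{W_1}\le\tfrac n2\|X\|_1,
\qquad\text{and}\qquad
\|X\|_{W_1}\le|A|\,\|X\|_1\quad\text{if }\Tr_AX=0.
\end{equation}
On computational basis states, the $W_1$ distance equals the Hamming distance \cite[Proposition 6]{dmtl}.

Let $q(P,W)=W\log(2nP/W)$ and $q(0,0)=0$, so that $\cQ=q(\cP,\cW)$. On the region $0<W\le nP/2$, the function $q$ increases in both arguments, because $\partial_Wq\ge\log4-1>0$. Since $\cP/2\le\cW\le n\cP/2$, we get
\begin{equation}\label{eq:Q}
\cQ\le n\cP\log2\qquad\text{and}\qquad\cQ\le\cW\log(4n).
\end{equation}

\paragraph{Notations and standard facts.}
Logarithms are natural unless a base is shown, $\|\cdot\|_1$ is the trace norm, and $\Id$ is the identity matrix. We write $S(\rho)=-\Tr\rho\log\rho$ and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. We use the following textbook facts~\cite{bhatia,watrous}.
\begin{enumerate}
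\item[(F1)] If $X$ is traceless and Hermitian, and the spectrum of a Hermitian $H$ lies in an interval of length $a$, then $|H\bullet X|\le\frac a2\|X\|_1$. In particular, $|\nabla_t\bullet(x-x')|\le L$ for states $x,x'$.
\item[(F2)] The logarithm is operator monotone. Thus, if $Y\succ0$ and $aY\preceq Z\preceq bY$ with $a>0$, the spectrum of $\log Z-\log Y$ lies in $[\log a,\log b]$. For states with $\sigma'\succeq a\sigma$, we have $D(\rho\|\sigma')\le D(\rho\|\sigma)-\log a$.
\item[(F3)] Quantum channels increase neither the trace norm nor $D$. Also $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$ (Pinsker).
\item[(F4)] $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for Hermitian $X,Y$ (Golden--Thompson).
\item[(F5)] If a random variable $\xi$ lies in an interval of length $a$, then $\log\mathbb{E}e^{\xi}\le\mathbb{E}\xi+a^2/8$ (Hoeffding).
\end{enumerate}

\section{Minimizing Dynamic Regret}

Our main theorem also adapts to how mixed the comparators are. Let
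\[
\cS=\min_{1\le t\le T}D(\varphi_t\|\Id/d)\le n\log2 .
\]

\begin{theorem}\label{thm:main}
For convex $L$-Lipschitz losses, Algorithm~\ref{alg:meta} satisfies, simultaneously for all $\varphi_1,\ldots,\varphi_T\in C_n$,
\[
\Reg\le10L\sqrt{T\Big(1+\cS+\cW\log\frac{2n\cP}{\cW}\Big)}.
\]
\end{theorem}

By~\eqref{eq:Q}, this implies Theorem~1 of~\cite{chen} with the $\log T$ removed. For a constant comparator it gives the rate of~\cite{glwz}, up to an additive $O(L\sqrt T)$.

The algorithm is built on one fixed channel. Let $\cE_i(X)=\frac{\Id_i}{2}\otimes\Tr_iX$ be the channel that replaces qubit $i$ by a maximally mixed qubit. Define
\begin{equation}\label{eq:N}
\cD_s=\prod_{i=1}^n\big(e^{-s}\,\id+(1-e^{-s})\,\cE_i\big),\qquad
\cN=\int_0^\infty ne^{-ns}\,\cD_s\,ds .
\end{equation}
So $\cN$ depolarizes all qubits for a common random time of mean $1/n$. Equivalently, it multiplies each Pauli string of weight $w$ by $n/(n+w)$. Algorithm~\ref{alg:omd} is online mirror descent (OMD) with the regularizer $R(x)=D(\cN(x)\|\Id/d)$, and each of its steps is a smooth convex program over $C_n$. Algorithm~\ref{alg:meta} aggregates a grid of step sizes, as in~\cite{zlz,chen}.

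\begin{algorithm}[ht]
\caption{Dynamic regret under Wasserstein drift}\label{alg:meta}
\begin{algorithmic}[1]
\STATE Set $K=\lfloor\frac12\log_2T\rfloor$ and $\alpha=2/(L\sqrt T)$.
\STATE For $k=0,\ldots,K$, start a copy of Algorithm~\ref{alg:omd} with $\eta_k=2^k/(L\sqrt T)$ and weight $w_1(k)=2^{-k-1}$.
\FOR{$t=1,\ldots,T$}
\STATE Collect the states $x_t(k)$ of the copies and play $x_t=\sum_kw_t(k)x_t(k)/\sum_kw_t(k)$.
\STATE Compute $\nabla_t=g_tE_t$ and pass it to every copy.
\STATE Set $w_{t+1}(k)=w_t(k)\exp(-\alpha\,\nabla_t\bullet x_t(k))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{OMD with depolarized entropy}\label{alg:omd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\eta>0$. Set $x_1=\Id/d$.
\FOR{$t=1,\ldots,T$}
\STATE Output $x_t$ and receive $\nabla_t$.
\STATE Set $x_{t+1}=\argmin_{x\in C_n}\big\{\eta\,\nabla_t\bullet x+D(\cN(x)\|\cN(x_t))\big\}$.
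\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:main} contains the proof, and we describe its ideas here. When the comparator moves by $\Delta$, mirror descent pays $\nabla R(x)\bullet\Delta$ at the current iterate $x$. We therefore need a regularizer that is strongly convex in trace norm and whose gradient is small on local changes, at every state. Three properties of $\cN$ provide this.

\begin{itemize}
\item After depolarizing for time $s$, the logarithm of any state has Lipschitz constant at most $\log(4+4/s)$ with respect to $W_1$. This step is the quantum form of an idea of Polyanskiy and Wu~\cite{pw}, and we claim no novelty for it. The related $W_1$ continuity bounds for the von Neumann entropy are due to~\cite{dmtl,dt}.

\item The exponential distribution is memoryless, so $\cN(x)$ is within a factor $e^{ns}$ of $\cD_s(\cN(x))$ for every $s$. We may therefore choose $s$ in the analysis, after seeing the comparators. This is why one regularizer serves all ratios $\cW/\cP$.

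\item The inverse of $\cN$ is $2\,\id-\frac1n\sum_i\cE_i$, which expands the trace norm by at most $3$. Strong convexity therefore survives the noise. Since the noise enters only the regularizer and is never applied to the prediction, it need not shrink with $T$, and no $\log T$ appears.
\end{itemize}

\paragraph{Dynamic regret under local drift.}
Let $1\le l\le n$. We say that a sequence has \emph{$l$-local drift of strength $\Gamma$} if
\[
\varphi_{t+1}-\varphi_t=\sum_{|A|\le l}X_{t,A},\qquad X_{t,A}=X_{t,A}^\dagger,\qquad\Tr_AX_{t,A}=0,\qquad\sum_{t,A}\|X_{t,A}\|_1\le\Gamma .
\]
There are two main examples. If each step applies an arbitrary channel to an arbitrary set of $l$ qubits, we can take $\Gamma=\cP$, which is at most $2k$ when only $k$ steps are nontrivial. If the state follows a master equation $\dot\rho=\sum_{|A|\le l}\mathcal{L}_A(u)(\rho)$, where $\mathcal{L}_A(u)$ is a Lindbladian on $A$ at time $u$, then integrating each term between consecutive rounds gives $\Gamma=\sum_A\int\|\mathcal{L}_A(u)\|_\diamond\,du$. The learner is told nothing about the channels or the Lindbladians.

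\begin{corollary}\label{cor:local}
Against any sequence with $l$-local drift of strength $\Gamma$, Algorithm~\ref{alg:meta} has regret $O\big(L\sqrt{T(n+\Gamma l\log(2n/l))}\big)$.
\end{corollary}

\paragraph{Mistake bound.}
Suppose now that there are true states $\rho_t$, and that after each prediction the learner receives $b_t$ with $|b_t-\Tr(E_t\rho_t)|\le\epsilon/3$. Round $t$ is a mistake if $|\Tr(E_tx_t)-\Tr(E_t\rho_t)|>\epsilon$.

\begin{corollary}\label{cor:mistake}
A learner that knows only $n$ and $\epsilon$ can guarantee at most $41(\cS+6\cQ)/\epsilon^2$ mistakes, where $\cS$ and $\cQ$ are computed for $\rho_1,\ldots,\rho_T$.
\end{corollary}

For example, a state hit by $k$ unknown two-qubit gates can be tracked with $O((n+k\log n)/\epsilon^2)$ mistakes. The bound of~\cite{chen} is $\tilde O(kn/\epsilon^2)$. Both corollaries are proved in Appendix~\ref{app:other}.

\paragraph{Dynamic regret given dynamical models.}
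As in~\cite{hall,chen}, the learner may be given channels $\Phi^{(1)},\ldots,\Phi^{(M)}$, one of which approximately describes the evolution. For a channel $\Phi$, define $\cP',\cW',\cQ'$ as in~\eqref{eq:lengths}, with $\varphi_{t+1}-\Phi(\varphi_t)$ in place of $\varphi_{t+1}-\varphi_t$.

\begin{theorem}\label{thm:models}
Given any $M$ channels, there is an algorithm such that, for every comparator sequence and every $\Phi$ among these channels,
\[
\Reg=O\Big(L\sqrt{T\big(n+\log M+\cQ'+\cP'\log(16T/\cP')\big)}\Big).
\]
The last term is read as $0$ when $\cP'=0$.
\end{theorem}

For $\cP'\ge1$, the terms other than $\log M$ add up to $O((n+\log T)\cP')$, the quantity in \cite[Corollary 2]{chen}. The proof of that corollary uses the identity $\Phi(\Id)=\Id$. The proof in Appendix~\ref{app:models} does not, so it also covers non-unital noise such as amplitude damping.

\section{Minimizing Adaptive Regret}

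Algorithm~\ref{alg:meta} can serve as the base learner in the interval scheme of Daniely, Gonen and Shalev-Shwartz~\cite{dgs}. For an interval $I$ of rounds, let $\cQ_I$ be the quantity $\cQ$ for the sequence $(\varphi_t)_{t\in I}$.

\begin{theorem}\label{thm:adaptive}
There is an algorithm such that, for every interval $I\subseteq\{1,\ldots,T\}$ of length $\tau$ and all states $(\varphi_t)_{t\in I}$,
\[
\sum_{t\in I}\big(\ell_t(\Tr(E_tx_t))-\ell_t(\Tr(E_t\varphi_t))\big)=O\Big(L\sqrt{\tau(n+\log T+\cQ_I)}\Big).
\]
\end{theorem}

The case $\cQ_I=0$ already follows from~\cite{achkn} and the reduction of Jun et al.~\cite{jun}. The new part is the dependence on movement inside the interval. The proof is in Appendix~\ref{app:other}.

\section{Lower Bounds}

We now show that the dynamic regret bounds are tight. In Theorems~\ref{thm:lower} and~\ref{thm:clock}, the learner may be randomized and may know all measurements in advance. The losses are drawn independently of the learner, and the comparators depend on the losses. All proofs are in Appendix~\ref{app:lower}.

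\paragraph{The minimax rate.}
By~\eqref{eq:w1}, the range of budgets in the next theorem covers all possible pairs of positive path lengths.

\begin{theorem}\label{thm:lower}
Let $n,T\ge1$, $P>0$ and $P/2\le W\le nP/2$. There is a random instance, with comparators that always satisfy $\cP\le P$ and $\cW\le W$, on which every learner has
\[
\mathbb{E}[\Reg]\ge\frac L{12}\min\Big\{T,\ \sqrt{T\big(n+W\log(2nP/W)\big)}\Big\}.
\]
\end{theorem}

Theorem~\ref{thm:main}, the monotonicity of $q$ and the trivial bound $LT$ match this up to a constant. At $W=nP/2$ the Wasserstein constraint is vacuous. Hence the minimax regret in the setting of~\cite{chen} is $\Theta(L\min\{T,\sqrt{Tn(1+P)}\})$, which settles the dependence on $n$ that they ask about.

\paragraph{Comparison to covariant algorithms.}
Call a deterministic learner \emph{covariant} if, for every unitary $U$, replacing each $E_t$ by $UE_tU^\dagger$ replaces each $x_t$ by $Ux_tU^\dagger$. Mirror descent and follow-the-regularized-leader are covariant when they start at $\Id/d$ and their domain and strictly convex regularizer depend only on the spectrum. So are mixtures of restarted copies, weighted according to their losses. This includes \cite[Algorithm 1]{chen} and the regularized methods of~\cite{achkn,bl}.

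\begin{theorem}\label{thm:covariant}
Let $n\ge2$ and let $0\le k<2^{\lfloor n/2\rfloor}$ be an integer. Every covariant learner has regret at least $\frac L6\min\{T,\sqrt{Tn(k+1)}\}$ on some instance whose comparator changes at most $k$ times, each time by flipping one qubit.
\end{theorem}

Take $n$ large, $k=n$ and $T=n^2$. On this class of instances, every covariant learner has worst-case regret at least $LT/6$. Algorithm~\ref{alg:meta} has regret $O(LT^{3/4}\sqrt{\log T})$.

\paragraph{Dynamical models.}
Theorem~\ref{thm:models} contains a logarithm of the horizon, while Theorem~\ref{thm:main} does not. The term is necessary, because the dynamics can record the time at which a local error occurs.

\begin{theorem}\label{thm:clock}
Let $n\ge2$ and $4\le P\le T$. There are a unitary channel $\Phi$ and a random instance, with comparators that always satisfy $2\cW'=\cP'\le P$, on which every learner that knows $\Phi$ has
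\[
\mathbb{E}[\Reg]=\Omega\Big(L\sqrt{TP\min\{n,\log(2T/P)\}}\Big).
\]
\end{theorem}

Theorem~\ref{thm:lower} covers the identity channel. Together, the two theorems show that the bound of Theorem~\ref{thm:models}, capped at $LT$, is optimal in the worst case over $\Phi$ when $M=1$ and $4\le P\le T\le2^n$.

\section{Conclusions}

We have determined the dynamic regret of online learning of quantum states, up to a universal constant, in terms of the number of qubits, the horizon and two path lengths. A local change costs $\log n$ and a global change costs $n$. Two questions remain open here.
\begin{itemize}
\item Corollary~\ref{cor:mistake} is optimal for constant $\epsilon<1/2$ (Appendix~\ref{app:lower}). What is the optimal number of mistakes jointly in $\epsilon$, $n$, $\cP$ and $\cW$?
\item What is the minimax regret for a general known channel when $T$ is much larger than $2^n$?
\end{itemize}

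\appendix

\section{Proof of the Dynamic Regret Bound}\label{app:main}

We first establish the properties of $\cN$, then analyze Algorithm~\ref{alg:omd} for a fixed step size, and finally aggregate the step sizes.

The maps $\cE_i$ are commuting unital channels. They are also orthogonal projections for the inner product $\bullet$. Hence $\Lambda=\frac1n\sum_i\cE_i$ is self-adjoint with spectrum in $[0,1]$, and $\cD_s=e^{ns(\Lambda-\id)}$ is a semigroup of channels. Evaluating the integral in~\eqref{eq:N} gives
\begin{equation}\label{eq:resolvent}
\cN=(2\,\id-\Lambda)^{-1}.
\end{equation}
As an average of the $\cD_s$, the map $\cN$ is a self-adjoint unital channel that commutes with each $\cE_i$.

For $s>0$ and traceless Hermitian $X$, define
\[
c_s(X)=ns\,\|X\|_1+\log(4+4/s)\,\|X\|_{W_1}.
\]

\begin{lemma}\label{lem:N}
For every $x\in C_n$, every traceless Hermitian $X$ and every $s>0$:
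\begin{enumerate}
\item[(a)] $\cN(x)\succ0$, $\cN(x)\succeq x/2$, and $\|X\|_1\le3\|\cN(X)\|_1$;
\item[(b)] $|X\bullet\log\cN(x)|\le c_s(X)$;
\item[(c)] $c_s(\cN(X))\le c_s(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expanding the product in~\eqref{eq:N} and keeping only its first or its last term gives
\begin{equation}\label{eq:terms}
\cD_u(x)\succeq e^{-nu}x\qquad\text{and}\qquad\cD_u(x)\succeq(1-e^{-u})^n\,\Id/d .
\end{equation}
Integrating against $ne^{-nu}\,du$ proves the first two claims. By~\eqref{eq:resolvent}, $X=2\cN(X)-\Lambda(\cN(X))$. Since $\Lambda$ is a channel, the third claim follows.

(b) Put $y=\cN(x)$ and $z=\cD_s(y)$. By the semigroup property,
\[
z=\int_0^\infty ne^{-nu}\,\cD_{u+s}(x)\,du=e^{ns}\int_s^\infty ne^{-nu}\,\cD_u(x)\,du\preceq e^{ns}y .
\]
Also $z\succeq e^{-ns}y\succ0$ by~\eqref{eq:terms}. Facts (F2) and (F1) now give
\begin{equation}\label{eq:global}
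|X\bullet(\log y-\log z)|\le ns\,\|X\|_1 .
\end{equation}

Fix a qubit $i$. Separating the $i$th factor of $\cD_s$, we can write $z=e^{-s}z'+(1-e^{-s})\cE_i(z')$ for a state $z'$. Then $\cE_i(z)=\cE_i(z')$, so $z\succeq(1-e^{-s})\cE_i(z)$. On the other hand, $\cE_i(z)$ is the average of the conjugates of $z$ by the four Pauli matrices on qubit $i$. One of these is the identity, so $\cE_i(z)\succeq z/4$. Therefore
\[
(1-e^{-s})\,\cE_i(z)\preceq z\preceq4\,\cE_i(z).
\]
We have $1/(1-e^{-s})\le1+1/s$. By (F2), the spectrum of $\log z-\log\cE_i(z)$ thus lies in an interval of length $\log(4+4/s)$.

Let $X=\sum_iX_i$ attain the minimum in the definition of $\|X\|_{W_1}$. The matrix $\log\cE_i(z)$ has the form $\Id_i\otimes H$, and $\Tr_iX_i=0$, so $X_i\bullet\log\cE_i(z)=0$. By (F1),
\[
|X\bullet\log z|\le\sum_{i=1}^n\big|X_i\bullet(\log z-\log\cE_i(z))\big|\le\log(4+4/s)\,\|X\|_{W_1}.
\]
Adding~\eqref{eq:global} proves (b).

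(c) The condition $\Tr_iX_i=0$ is equivalent to $\cE_i(X_i)=0$, and $\cN$ preserves it because $\cN$ commutes with $\cE_i$. So $\cN(X)=\sum_i\cN(X_i)$ is an admissible decomposition. Since $\cN$ does not increase the trace norm, it increases neither of the norms in $c_s$.
\end{proof}

The next lemma chooses the parameter $s$.

\begin{lemma}\label{lem:s}
Let $\Delta_1,\ldots,\Delta_{T-1}$ be traceless and Hermitian, with $P=\sum_t\|\Delta_t\|_1$ and $W=\sum_t\|\Delta_t\|_{W_1}$. Then $\sum_tc_s(\Delta_t)\le3q(P,W)$ for some $s>0$.
\end{lemma}

\begin{proof}
We may assume $P>0$. Let $r=nP/W$, which is at least $2$ by~\eqref{eq:w1}, and take $s=1/r$. The sum equals $W\log(e(4+4r))$, and $e(4+4r)\le6er\le(2r)^3$.
\end{proof}

\begin{lemma}\label{lem:omd}
Let Algorithm~\ref{alg:omd} receive $\nabla_t=g_tE_t$, for arbitrary reals $g_t$ and $0\preceq E_t\preceq\Id$. For every comparator sequence,
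\[
\sum_{t=1}^T\nabla_t\bullet(x_t-\varphi_t)\le\frac{\cS+6\cQ}{\eta}+\frac98\,\eta\sum_{t=1}^Tg_t^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:N}(a), $R(x)=\log d-S(\cN(x))$ is smooth in a neighborhood of $C_n$. Its derivative in a traceless direction $X$ is $\nabla R(x)\bullet X=\cN(X)\bullet\log\cN(x)$. Parts (b) and (c) of Lemma~\ref{lem:N} give the first of the following inequalities, and integrating it along a segment gives the second:
\begin{equation}\label{eq:grad}
|\nabla R(x)\bullet X|\le c_s(X),\qquad|R(x')-R(x)|\le c_s(x'-x)\qquad(x,x'\in C_n).
\end{equation}
By (F3) and Lemma~\ref{lem:N}(a), the Bregman divergence of $R$ satisfies
\begin{equation}\label{eq:strong}
B(x'\|x):=R(x')-R(x)-\nabla R(x)\bullet(x'-x)=D(\cN(x')\|\cN(x))\ge\tfrac1{18}\|x'-x\|_1^2 .
\end{equation}

The optimality of $x_{t+1}$ gives $(\eta\nabla_t+\nabla R(x_{t+1})-\nabla R(x_t))\bullet(\varphi_t-x_{t+1})\ge0$. By the definition of $B$, this reads
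\[
\eta\,\nabla_t\bullet(x_{t+1}-\varphi_t)\le B(\varphi_t\|x_t)-B(\varphi_t\|x_{t+1})-B(x_{t+1}\|x_t).
\]
With $\delta=\|x_t-x_{t+1}\|_1$, (F1) and~\eqref{eq:strong} give
\[
\eta\,\nabla_t\bullet(x_t-x_{t+1})-B(x_{t+1}\|x_t)\le\tfrac12\eta|g_t|\delta-\tfrac1{18}\delta^2\le\tfrac98\eta^2g_t^2 .
\]
Adding the two inequalities, we obtain
\begin{equation}\label{eq:step}
\eta\,\nabla_t\bullet(x_t-\varphi_t)\le B(\varphi_t\|x_t)-B(\varphi_t\|x_{t+1})+\tfrac98\eta^2g_t^2 .
\end{equation}

Let $\Delta_t=\varphi_{t+1}-\varphi_t$ and choose $s$ by Lemma~\ref{lem:s}. Since $B\ge0$ and $B(\varphi_1\|x_1)=R(\varphi_1)$,
\begin{align*}
\sum_{t=1}^T\big(B(\varphi_t\|x_t)-B(\varphi_t\|x_{t+1})\big)
&\le R(\varphi_1)+\sum_{t=1}^{T-1}\big(B(\varphi_{t+1}\|x_{t+1})-B(\varphi_t\|x_{t+1})\big)\\
&=R(\varphi_T)-\sum_{t=1}^{T-1}\nabla R(x_{t+1})\bullet\Delta_t\\
&\le R(\varphi_T)+3\cQ,
\end{align*}
where the last step uses~\eqref{eq:grad}. For every round $t$, \eqref{eq:grad} and (F3) also give
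\[
R(\varphi_T)\le R(\varphi_t)+3\cQ\le D(\varphi_t\|\Id/d)+3\cQ .
\]
Hence $R(\varphi_T)\le\cS+3\cQ$, and summing~\eqref{eq:step} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the usual exponential weights estimate. In round $t$, the numbers $\nabla_t\bullet x_t(k)$ lie in an interval of length $L$. By (F5), the total weight is multiplied by at most $\exp(-\alpha\nabla_t\bullet x_t+\alpha^2L^2/8)$. The total weight starts at most $1$ and ends at least $w_{T+1}(k)$. So for every $k$,
\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\nabla_t\bullet(x_t-x_t(k))\le\frac1\alpha\log\frac1{w_1(k)}+\frac{\alpha L^2T}8 .
\end{equation}
With the parameters of Algorithm~\ref{alg:meta}, the right-hand side is
\[
L\sqrt T\Big(\frac{(k+1)\log2}{2}+\frac14\Big)\le\frac35\,2^kL\sqrt T .
\]

Let $V=1+\cS+6\cQ$. If $V\ge T$, the right-hand side of~\eqref{eq:linear} is at most $LT\le L\sqrt{TV}$. Otherwise, choose $k\in\{0,\ldots,K\}$ with $2^k\le\sqrt V<2^{k+1}$. Lemma~\ref{lem:omd} for copy $k$ and~\eqref{eq:hedge} give
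\[
\sum_{t=1}^T\nabla_t\bullet(x_t-\varphi_t)\le L\sqrt T\Big(\frac V{2^k}+\frac98\,2^k+\frac35\,2^k\Big)\le4L\sqrt{TV}.
\]
Since $V\le6(1+\cS+\cQ)$ and $4\sqrt6<10$, the theorem follows from~\eqref{eq:linear}.
\end{proof}

\section{Proof of the Dynamic Regret Bound Given Dynamical Models}\label{app:models}

The base learner combines the dynamic mirror descent of~\cite{hall,chen} with weight sharing~\cite{hw,cgls}. The difference is that the shared weight is spread by $\cN$ and not uniformly. For $0<\gamma\le1/2$, let $\cN_\gamma=(1-\gamma)\,\id+\gamma\cN$. Given a channel $\Phi$ and a step size $\eta$, set $x_1=\Id/d$ and
\begin{equation}\label{eq:share}
y_t=\frac{\exp(\log x_t-\eta\nabla_t)}{Z_t},\qquad x_{t+1}=\cN_\gamma(\Phi(y_t)),
\end{equation}
where $Z_t$ normalizes the trace. Each $x_t$ is positive definite by Lemma~\ref{lem:N}(a).

\begin{lemma}\label{lem:share}
For every comparator sequence, the iterates~\eqref{eq:share} satisfy
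\[
\eta\sum_{t=1}^T\nabla_t\bullet(x_t-\varphi_t)\le n\log2+6\cQ'+\cP'\log\frac2\gamma+4\gamma T+\frac{\eta^2L^2T}8 .
\]
\end{lemma}

\begin{proof}
Put $\psi_t=\Phi(\varphi_t)$ and $\Delta_t=\varphi_{t+1}-\psi_t$, and choose $s$ by Lemma~\ref{lem:s}. Let
\[
a_t=c_s(\Delta_t)+\tfrac12\log(2/\gamma)\|\Delta_t\|_1,\qquad\text{so that}\qquad\sum_{t<T}a_t\le3\cQ'+\tfrac12\cP'\log(2/\gamma).
\]
For every state $\sigma$, Lemma~\ref{lem:N}(a) gives $\gamma\cN(\sigma)\preceq\cN_\gamma(\sigma)\preceq2\cN(\sigma)$. By (F2), (F1) and Lemma~\ref{lem:N}(b),
\begin{equation}\label{eq:sharegrad}
|\Delta_t\bullet\log\cN_\gamma(\sigma)|\le a_t .
\end{equation}
Also $\cN_\gamma(\sigma)\succeq(1-\gamma)\sigma$ and $-\log(1-\gamma)\le2\gamma$. So by (F2), for all states $\rho,\sigma$,
\begin{equation}\label{eq:sharecost}
D(\rho\|\cN_\gamma(\sigma))\le D(\rho\|\sigma)+2\gamma .
\end{equation}

Apply (F4), and then (F5) to the outcome of measuring $-\eta\nabla_t$ in the state $x_t$. This gives
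\[
\log Z_t\le\log\Tr(x_te^{-\eta\nabla_t})\le-\eta\,\nabla_t\bullet x_t+\eta^2L^2/8 .
\]
Since $D(\varphi_t\|x_t)-D(\varphi_t\|y_t)=-\eta\nabla_t\bullet\varphi_t-\log Z_t$, we get
\begin{equation}\label{eq:mmw}
\eta\,\nabla_t\bullet(x_t-\varphi_t)\le D(\varphi_t\|x_t)-D(\varphi_t\|y_t)+\eta^2L^2/8 .
\end{equation}

It remains to compare $D(\varphi_{t+1}\|x_{t+1})$ with $D(\varphi_t\|y_t)$ for $t<T$. First, \eqref{eq:sharecost} and (F3) give
\[
D(\psi_t\|x_{t+1})\le D(\Phi(\varphi_t)\|\Phi(y_t))+2\gamma\le D(\varphi_t\|y_t)+2\gamma .
\]
Next, let $\omega=\cN_\gamma(\varphi_{t+1})$. By $D(\psi_t\|\omega)\ge0$, \eqref{eq:sharecost} and~\eqref{eq:sharegrad},
\[
S(\psi_t)\le-\psi_t\bullet\log\omega=S(\varphi_{t+1})+D(\varphi_{t+1}\|\omega)+\Delta_t\bullet\log\omega\le S(\varphi_{t+1})+2\gamma+a_t .
\]
Using~\eqref{eq:sharegrad} once more, with $\sigma=\Phi(y_t)$, we obtain
\begin{align*}
D(\varphi_{t+1}\|x_{t+1})&=D(\psi_t\|x_{t+1})+S(\psi_t)-S(\varphi_{t+1})-\Delta_t\bullet\log x_{t+1}\\
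&\le D(\varphi_t\|y_t)+4\gamma+2a_t .
\end{align*}
Now sum~\eqref{eq:mmw} over $t$, and use $D(\varphi_1\|x_1)\le n\log2$ and $D(\varphi_T\|y_T)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
For each of the $M$ channels and each $k=0,\ldots,K$, run~\eqref{eq:share} with $\eta_k=2^k/(L\sqrt T)$ and $\gamma_k=4^k/(2T)\le1/2$. Aggregate these copies as in Algorithm~\ref{alg:meta}, with initial weights $2^{-k-1}/M$ and $\alpha=\sqrt{1+\log M}/(L\sqrt T)$. By~\eqref{eq:hedge}, the aggregation costs $O(L\sqrt T(2^k+\sqrt{\log M}))$ relative to any copy with index $k$.

Fix $\Phi$ and the comparators, and let $V=n+\cQ'+\cP'\log(16T/\cP')$. Since $\cP'\le2T$, we have $V\ge\max\{1,\cP'\}$. If $V\ge T$, the trivial bound $LT$ suffices. Otherwise, choose $k$ with $2^k\le\sqrt V<2^{k+1}$. Then $2/\gamma_k\le16T/V$, and so $\cP'\log(2/\gamma_k)\le\cP'\log(16T/\cP')$. By Lemma~\ref{lem:share}, the linearized regret of the copy $(\Phi,k)$ is at most
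\[
\frac{L\sqrt T}{2^k}\Big(6V+\frac{17}8\,4^k\Big)=O(L\sqrt{TV}).
\]
Adding the aggregation cost proves the theorem.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

All three proofs use the standard random-label argument, which is applied to fixed quantum states in \cite[Section 4.2]{bl}. What changes between them is how the comparator stores the labels.

A \emph{test} of measurements $F_1,\ldots,F_m$ over $N$ rounds is the following random instance. Let $m'=\min\{m,N\}$ and $r=\lfloor N/m'\rfloor$. Split the first $m'r$ rounds into $m'$ consecutive blocks of length $r$. In block $j$, use $E_t=F_j$ and $\ell_t(z)=L|z-b_t|$, where the $b_t$ are independent uniform bits. Any remaining rounds have zero loss. Let $\mu_j$ be a majority value of the bits in block $j$, and set $\mu_j=0$ for $j>m'$. A comparator sequence \emph{fits} the test if $\Tr(F_j\varphi_t)=\mu_j$ throughout block $j$, for every $j\le m'$.

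\begin{lemma}\label{lem:test}
Against comparators that always fit the test, every learner has expected regret at least $\frac L4\sqrt{N\min\{m,N\}}$ over these $N$ rounds.
\end{lemma}

\begin{proof}
The prediction in round $t$ lies in $[0,1]$ and is independent of $b_t$, so the learner's expected loss in a block is $Lr/2$. The comparator's loss in the block is $\frac L2\big(r-|\sum_t(2b_t-1)|\big)$. By Khinchin's inequality~\cite{szarek}, a sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/2}$. Since $r\ge N/(2m')$, the expected regret is at least $m'\cdot\frac L2\sqrt{r/2}\ge\frac L4\sqrt{Nm'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We give two tests over $T$ rounds. The first measures the $n$ bits of the computational basis one after another. It has $m=n$, and a constant basis state fits it.

The second uses the covering property of Hamming codes. Put
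\[
k=\lfloor P/2\rfloor,\qquad l=\lfloor2W/P\rfloor\in\{1,\ldots,n\},\qquad h=\lfloor\log_2(1+n/l)\rfloor\ge1 .
\]
Since $l(2^h-1)\le n$, we can choose $l$ disjoint groups of $2^h-1$ qubits. Index the qubits of each group by the nonzero vectors $v\in\mathbb{F}_2^h$. For a basis state with bits $(z_v)$ in a group, the syndrome of that group is $\sum_vz_vv\in\mathbb{F}_2^h$. Flipping qubit $v$ adds $v$ to the syndrome. So, from any basis state, all $lh$ syndrome bits can be set to prescribed values by flipping at most $l$ qubits.

Each syndrome bit is measured by a diagonal projector. List these $lh$ projectors, and repeat the list $k+1$ times to get a test with $m=(k+1)lh$. The comparator starts in a basis state whose syndrome bits are the first $lh$ majority values. At the start of each later pass through the list, it flips at most $l$ qubits to match the next $lh$ values. It fits the test, and it has $\cP\le2k\le P$ and $\cW\le kl\le W$.

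To bound $m$, let $a=nP/(2W)$, so that $a\le n/l$. We use $\lfloor u\rfloor\ge u/2$ for $u\ge1$, and $(1+a)^2\ge4a$. These give
\[
k+1\ge\frac P2,\qquad l\ge\frac WP,\qquad h\ge\frac12\log_2(1+a)\ge\frac14\log\frac{2nP}W .
\]
Hence $m\ge q(P,W)/8$. One of the two tests therefore has $m\ge(n+q(P,W))/9$, and Lemma~\ref{lem:test} proves the theorem. \qed

\medskip
The same construction bounds the number of mistakes. Present each of the first $\min\{m,T\}$ projectors once, and let the true states encode independent uniform answers. For $\epsilon<1/2$, each prediction is a mistake with probability at least $1/2$. So every learner makes at least $\frac1{18}\min\{T,n+q(P,W)\}$ mistakes in expectation.

\subsection{Proof of Theorem~\ref{thm:covariant}}

List the measurements of the last $\lceil n/2\rceil$ bits and repeat the list $k+1$ times. This gives a test with $m\ge n(k+1)/2$. In pass $p\in\{0,\ldots,k\}$, let the comparator be the basis state $|z_p\rangle$ whose first $\lfloor n/2\rfloor$ bits encode $p$ and whose other bits are the majority values of that pass. The strings $z_0,\ldots,z_k$ are distinct. By Lemma~\ref{lem:test}, some realization of the labels gives the learner regret at least $\frac L6\min\{T,\sqrt{Tn(k+1)}\}$. Fix that realization.

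Choose distinct strings $z'_0,\ldots,z'_k$ in which consecutive strings differ in one bit, for example from a Gray code. Let $U$ be a permutation matrix with $U|z_p\rangle=|z'_p\rangle$ for all $p$. Conjugate all measurements and comparators by $U$, and keep the losses. The comparator's loss is unchanged, and by covariance so is the learner's. In the new instance, the comparator changes at most $k$ times, each time by one bit flip. \qed

\subsection{Proof of Theorem~\ref{thm:clock}}

Write basis states as $|c,f\rangle$, with a counter $c\in\mathbb{Z}/2^{n-1}\mathbb{Z}$ and a flag $f\in\{0,1\}$. Let $\Phi$ be conjugation by the permutation $|c,f\rangle\mapsto|c+f,f\rangle$. Put
\[
k=\lfloor P/4\rfloor,\qquad N=\lfloor T/(2k)\rfloor\ge2,\qquad h=\min\{n-1,\lfloor\log_2N\rfloor\}\ge1 .
\]
The instance has $k$ phases. Each consists of $N$ rounds of zero loss, followed by a test of the $h$ lowest counter bits over $N$ rounds. Rounds after the last phase have zero loss.

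The comparator is $|c_t,f_t\rangle$, with $c_1=0$ and $c_{t+1}=c_t+f_t$. In each phase, let $a\in\{0,\ldots,2^h-1\}$ be the increment that brings the $h$ lowest counter bits to the majority values of that phase. Set the flag to $1$ in rounds $2,\ldots,a+1$ of the phase, and to $0$ in all other rounds. Since $a+1\le N$, the counter holds the required value throughout the test.

The state $\varphi_{t+1}$ differs from $\Phi(\varphi_t)$ at most twice per phase, and then only in the flag. So $2\cW'=\cP'\le4k\le P$. We have $h\le N$ and $N\ge T/(4k)$, so Lemma~\ref{lem:test} gives expected regret at least
\[
k\cdot\frac L4\sqrt{Nh}\ge\frac L8\sqrt{Tkh}.
\]
Finally, $k\ge P/8$. Also $N\ge\max\{2,T/P\}$, so $N^2\ge2T/P$ and $h\ge\frac14\min\{n,\log(2T/P)\}$. \qed

\section{Other Proofs}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:local}}

The triangle inequality and~\eqref{eq:w1} give $\cP\le\Gamma$ and $\cW\le l\Gamma$. If $l\le n/2$, the monotonicity of $q$ gives $\cQ\le q(\Gamma,l\Gamma)=\Gamma l\log(2n/l)$. If $l>n/2$, then~\eqref{eq:Q} gives $\cQ\le n\Gamma\log2\le2\Gamma l\log(2n/l)$. Now apply Theorem~\ref{thm:main}. \qed

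\subsection{Proof of Corollary~\ref{cor:mistake}}

As in~\cite{achkn,chen}, the learner updates only when its prediction is far from the feedback. Run Algorithm~\ref{alg:omd} with $\eta=4\epsilon/27$. Let $g_t$ be the sign of $\Tr(E_tx_t)-b_t$ if this difference exceeds $2\epsilon/3$ in absolute value, and let $g_t=0$ otherwise.

Let $m$ be the number of rounds with $g_t\ne0$. Every mistake occurs in such a round, and each such round has $\nabla_t\bullet(x_t-\rho_t)\ge\epsilon/3$. Lemma~\ref{lem:omd} with $\varphi_t=\rho_t$ gives
\[
\frac{m\epsilon}3\le\frac{27(\cS+6\cQ)}{4\epsilon}+\frac{m\epsilon}6 .
\]
Hence $m\le41(\cS+6\cQ)/\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

We include the aggregation argument of~\cite{dgs} for completeness. Consider the dyadic intervals $J=\{j2^i+1,\ldots,(j+1)2^i\}$ contained in $\{1,\ldots,T\}$. There are at most $2T$ of them. On each $J$, run a copy of Algorithm~\ref{alg:meta} with horizon $|J|$, and denote its outputs by $x_t(J)$. Every copy uses the gradients $\nabla_t$ taken at the combined prediction $x_t$. Define
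\[
\beta_J=\min\Big\{\frac12,\sqrt{\frac{\log(2T)}{|J|}}\Big\},\qquad
r_t(J)=\frac{\nabla_t\bullet(x_t-x_t(J))}L\in[-1,1],
\]
and play
\[
x_t=\frac{\sum_{J\ni t}\beta_Jv_t(J)\,x_t(J)}{\sum_{J\ni t}\beta_Jv_t(J)},\qquad\text{where}\quad
v_t(J)=\prod_{u\in J,\ u<t}\big(1+\beta_Jr_u(J)\big)>0 .
\]
This choice gives $\sum_{J\ni t}\beta_Jv_t(J)r_t(J)=0$. So $\sum_Jv_t(J)$ does not depend on $t$, and $v_{T+1}(J)\le2T$ for every $J$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
\[
\sum_{t\in J}r_t(J)\le\min\Big\{|J|,\ \frac{\log(2T)}{\beta_J}+\beta_J|J|\Big\}\le2\sqrt{|J|\log(2T)} .
\]
For the last step, use the first entry of the minimum when $|J|\le4\log(2T)$ and the second otherwise.

The proof of Theorem~\ref{thm:main} bounds the linearized regret of each copy for arbitrary $(g_t,E_t)$. If $J\subseteq I$, then $\cQ_J\le\cQ_I$ by the monotonicity of $q$. Therefore
\[
\sum_{t\in J}\nabla_t\bullet(x_t-\varphi_t)\le L\sqrt{|J|}\,\Big(2\sqrt{\log(2T)}+10\sqrt{1+n+\cQ_I}\Big).
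\]
The maximal dyadic subintervals of $I$ partition it, and there are at most two of each length. They satisfy $\sum_J\sqrt{|J|}\le7\sqrt\tau$. Summing over them and using the convexity of the losses proves the theorem. \qed

\end{document}
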